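# Dimension reduction for completely bounded forms and its applications to learning theory

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. The completely bounded norm of a $d$-linear form $T(x)=\sum_{\mathbf i\in[n]^d}T_{\mathbf i}\,x_1(i_1)\cdots x_d(i_d)$ over $\mathbb K$ is

$$\|T\|_{\rm cb}=\sup\Big\|\sum_{\mathbf i\in[n]^d}T_{\mathbf i}\,Z_1(i_1)\cdots Z_d(i_d)\Big\|_{\rm op},$$

where the $Z_s(i)$ are contractions of any size. Its unit ball $\mathcal B_{n,d}$ contains the amplitudes of the quantum algorithms that query the blocks $x_1,\dots,x_d$ in turn [ABP19]. We write $\|T\|_2$ for the $L_2$ norm on $(\{-1,1\}^n)^d$, which equals the $\ell_2$ norm of the coefficients.

Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos proved the Bohnenblust-Hille inequality $\|\widehat T\|_{2d/(d+1)}\le\|T\|_{\rm cb}$ ([ADEP25], [Esc, Chapter 6]). With the method of Eskenazis and Ivanisvili [EI22], they deduced that these amplitudes can be learned with $L_2$-error $\varepsilon$ and confidence $1-\delta$ from

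$$O\big(\varepsilon^{-2(d+1)}d^2\log(n/\delta)\big)\tag{1.1}$$

random samples. Both the constant and the exponent of their inequality are optimal. Moreover, an $\varepsilon$-approximation of $d$-fold forrelation may need $\Omega(\varepsilon^{-2})^d$ monomials. Thus (1.1) is essentially the limit of any approach that counts large coefficients.

Forrelation, however, is computed in a space whose dimension does not grow with $d$. This suggests a different question: *how large a Hilbert space is needed to approximate a completely bounded form?* We show that dimension $\lceil1/\varepsilon^2\rceil$ is enough, whatever $n$ and $d$ are. As a consequence, we determine the metric entropy of $\mathcal B_{n,d}$ up to universal constants, and we replace (1.1) by a bound that is almost linear in $d$.

Throughout, $c,C>0$ denote universal constants that may change from line to line, and $\varepsilon_0>0$ is a sufficiently small universal constant.

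### Dimension reduction

We say that a $d$-linear form has *width at most $r$* if

$$T(x)=\big\langle v,\;D_d(x_d)A_{d-1}D_{d-1}(x_{d-1})\cdots A_1D_1(x_1)\,u\big\rangle,\tag{1.2}$$

where $u,v\in\mathbb K^r$ have norm at most one, the $A_s$ are $r\times r$ contractions, and

$$D_s(y)=\operatorname{diag}\big(y(\pi_s(1)),\dots,y(\pi_s(r))\big)$$

for some maps $\pi_s:[r]\to[n]$. Such a form belongs to $\mathcal B_{n,d}$ and depends on at most $r$ variables of each block. Our main result is the following.

**Theorem 1.1.** *For every $T\in\mathcal B_{n,d}$ and every $r\in\mathbb N$, there is a form $T'$ of width at most $r$ such that*

$$\|T-T'\|_2\le\frac1{\sqrt r}.$$

*For every $d$ and every $n\ge2r$, this bound is optimal up to a factor of $2$.*

In particular, $T$ is $\varepsilon$-close to a function of $d\lceil\varepsilon^{-2}\rceil$ variables. The classical simulation of these forms was first studied by Bansal, Sinha and de Wolf [BSdW22]. The best earlier bound that we know of is $d^2/\varepsilon^2$ variables, obtained by Escudero Gutiérrez, Saucedo and Palazuelos from an optimal root-influence inequality [ESP26, Theorems 1.3 and 1.4]. Theorem 1.1 gives the optimal order, and it controls the workspace as well as the variables.

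The usual way to compress a product like (1.2) is to discard small singular values at each cut [VC06, Ose11]. The resulting error bounds add up over the cuts. We instead preserve a bound on the *operator norm* of the error, so that nothing accumulates. This idea comes from Hankel-norm model reduction [DV98]. Our main new ingredient is Lemma 2.2, which reduces the rank by applying a contraction and so keeps the approximation inside $\mathcal B_{n,d}$. For a classical relative, with a width that grows with the length, see the work of Pyne and Vadhan on permutation branching programs [PV21].

### The metric entropy of the completely bounded ball

Let $N(\mathcal F,\varepsilon)$ be the least number of closed $L_2$-balls of radius $\varepsilon$ that cover $\mathcal F$, and put

$$h(n,d,\varepsilon)=\frac{d\log d}{\varepsilon^4}+\frac{d\log n}{\varepsilon^2}.$$

**Theorem 1.2.** *Let $d\ge2$, $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$. Then,*

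$$c\,h(n,d,\varepsilon)\le\log N(\mathcal B_{n,d},\varepsilon)\le C\,h(n,d,\varepsilon).$$

*The upper bound holds for all $n$ and all $\varepsilon\in(0,1)$.*

The infinity norm and the completely bounded norm have the same Bohnenblust-Hille exponent, but their unit balls have very different sizes. The exponent of $1/\varepsilon$ in the entropy is at least $2d$ for the former (Remark 3.6), whereas for the latter it is $4$ in every degree $d\geq2$.

### Learning amplitudes

An *exact sample* of $T$ is a pair $(x,T(x))$ with $x$ uniform. For real $T$, a *one-bit sample* is a pair $(x,y)$ with $x$ uniform, $y\in\{-1,1\}$ and $\mathbb E[y\mid x]=T(x)$. This is what a single Hadamard test on a random input provides.

**Theorem 1.3.** *Let $d\ge2$ and $\varepsilon,\delta\in(0,1)$.*

1. *Every $T\in\mathcal B_{n,d}$ can be learned with $L_2$-error $\varepsilon$ and confidence $1-\delta$ from*
$$O\Big(\frac{d\log d}{\varepsilon^6}+\frac{d\log n}{\varepsilon^4}+\frac{\log(1/\delta)}{\varepsilon^2}\Big)$$
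*samples of either kind.*
2. *For one-bit samples, this is optimal up to a universal constant when $\delta=1/3$, $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$.*
3. *At least $\Omega\big(\frac{d\log n}{\varepsilon^4\log(1/\varepsilon)}\big)$ exact samples are necessary when $\delta=1/3$, $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-4}$ and $d\ge6\log_2(1/\varepsilon)$.*

For exact samples, we do not know whether the term $\varepsilon^{-6}$ is needed. Our learners search through a net, so these results concern samples and not running time.

### Algorithms that query the same input repeatedly

Let $\mathcal Q_{n,d}$ be the set of functions $f:\{-1,1\}^n\to[-1,1]$ that give the expected output of a $\pm1$-valued quantum algorithm making $d$ queries to $x$. Here an exponential dependence on $d$ is unavoidable, but the exponent $4$ persists.

**Theorem 1.4.** *Let $d\ge1$, $0<\varepsilon\le\varepsilon_0$ and $n\ge2d+4\varepsilon^{-2}$. Then,*

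$$c\,2^d\Big(\frac1{\varepsilon^4}+\frac{\log n}{\varepsilon^2}\Big)\le\log N(\mathcal Q_{n,d},\varepsilon)\le C^d\Big(\frac1{\varepsilon^4}+\frac{\log n}{\varepsilon^2}\Big).$$

*Moreover, $\mathcal Q_{n,d}$ can be learned with $L_2$-error $\varepsilon$ and confidence $1-\delta$ from $C^d(\varepsilon^{-4}+\varepsilon^{-2}\log n+\log(1/\delta))$ exact samples.*

These functions are bounded polynomials of degree at most $2d$. For such polynomials, Eskenazis, Ivanisvili and Streck proved the entropy bound $C^d\varepsilon^{-4}\log n+\kappa(d,\varepsilon)$ [EIS22]. There the additive term must grow like $\varepsilon^{-\Omega(d)}$, by Remark 3.6. Similarly, the recent polynomial bounds for the Bohnenblust-Hille constants of the cube [Iva26, STV26], combined with [EI22], give $(d/\varepsilon)^{O(d)}\log n$ samples.

## 2 Dimension reduction for the completely bounded norm

In this section we prove Theorem 1.1. We start from the factorization theorem of Christensen and Sinclair [CS87]; see also [ABP19].

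**Lemma 2.1** (Christensen-Sinclair)**.** *A $d$-linear form satisfies $\|T\|_{\rm cb}\le1$ if and only if it has finite width.*

The theorem is usually stated for arbitrary complex Hilbert spaces. To make the $s$-th space finite-dimensional, restrict it to the span of the vectors $D_s(x_s)A_{s-1}\cdots D_1(x_1)u$. The real case follows by identifying $\mathbb C^m$ with $\mathbb R^{2m}$, and the order of the factors can be reversed by transposition.

### Reducing the rank without increasing the error

The following is the key lemma. Note that the same $\varepsilon$ appears in its hypothesis and in its conclusion.

**Lemma 2.2.** *Let $\Psi,\Phi:\mathcal G\to\mathcal H$ be linear maps between finite-dimensional Hilbert spaces, let $\varepsilon>0$, and suppose that $\|\Psi-\Phi\|_{\rm op}\le\varepsilon$. Then there is a contraction $K$ on $\mathcal H$ such that*

$$\|\Psi-K\Phi\|_{\rm op}\le\varepsilon\qquad\text{and}\qquad\operatorname{rank}K\le\frac{\|\Psi\|_{\rm HS}^2}{\varepsilon^2}.$$

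*Proof.* We may assume that $\|\Psi-\Phi\|_{\rm op}<\varepsilon$. The general case follows by letting $\varepsilon'\downarrow\varepsilon$, since the contractions of rank at most a given number form a compact set.

Consider the problem of minimizing $\|K\Phi\|_{\rm HS}^2$ subject to

$$KK^*\preceq I,\qquad(\Psi-K\Phi)(\Psi-K\Phi)^*\preceq\varepsilon^2I.$$

The objective is convex, both constraints are matrix convex, and the feasible set is compact. Both constraints hold strictly at $K=(1-t)I$ for small $t>0$. Hence there are a minimizer $K$ and Lagrange multipliers $Z,Y\succeq0$ satisfying the Karush-Kuhn-Tucker conditions [BV04, Section 5.9].

Write $F=K\Phi$ and $E=\Psi-F$. The Lagrangian is

$$\operatorname{Tr}[FF^*]+\operatorname{Tr}[Z(KK^*-I)]+\operatorname{Tr}[Y(EE^*-\varepsilon^2I)],$$

so stationarity and complementary slackness read

$$YE\Phi^*=F\Phi^*+ZK,\qquad ZKK^*=Z,\qquad YEE^*=\varepsilon^2Y.\tag{2.1}$$

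Multiplying the first identity on the right by $K^*$ and using the second one, we get

$$YEF^*=FF^*+Z=:W.\tag{2.2}$$

Let $Y^+\succeq0$ be the pseudoinverse of $Y$, so that $P=Y^+Y$ is the projection onto the range of $Y$. Since $FF^*\preceq W$, Eq. (2.2) gives

$$\operatorname{range}F\subseteq\operatorname{range}W\subseteq\operatorname{range}Y.$$

Thus $PF=F$. Eqs. (2.1) and (2.2) also give $PEE^*=\varepsilon^2P$ and $\operatorname{Tr}[PEF^*]=\operatorname{Tr}[Y^+W]\ge0$. Therefore,

$$\|\Psi\|_{\rm HS}^2\ge\operatorname{Tr}[P(E+F)(E+F)^*]=\varepsilon^2\operatorname{rank}P+2\operatorname{Tr}[Y^+W]+\|F\|_{\rm HS}^2\ge\varepsilon^2\operatorname{rank}P.$$

Since $PK\Phi=F$, the contraction $PK$ has both required properties. □

Given a representation (1.2) on $\mathbb K^m$, we write $D_s(y)=\sum_iy(i)P_{s,i}$. For each $s$, the $P_{s,i}$ are orthogonal projections that sum to the identity.

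**Lemma 2.3.** *For each $s\in[d]$, let $K_s$ be a contraction of rank at most $r$ that commutes with every $P_{s,i}$. Then the form*

$$T'(x)=\langle v,\;D_d(x_d)K_dA_{d-1}\cdots A_1D_1(x_1)K_1u\rangle$$

*has width at most $r$.*

*Proof.* The range of $K_s$ has an orthonormal basis in which each vector lies in the range of some $P_{s,i}$. Let $V_s$ be the $m\times r$ matrix with these columns, completed with zero columns. Then $K_s=V_sV_s^*K_s$ and $D_s(y)V_s=V_sD'_s(y)$, for an $r\times r$ diagonal matrix $D_s'(y)$ of the required type. Hence $T'$ has a representation (1.2) with $u'=V_1^*K_1u$, $A_s'=V_{s+1}^*K_{s+1}A_sV_s$ and $v'=V_d^*v$. □

*Proof of the inequality in Theorem 1.1.* Let $\varepsilon=r^{-1/2}$. By Lemma 2.1, $T$ has a representation (1.2) on some $\mathbb K^m$. We identify a function $\psi:(\{-1,1\}^n)^d\to\mathbb K^m$ with the operator $g\mapsto\mathbb E[g\psi]$ from $L_2$ to $\mathbb K^m$. Then

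$$\|\psi\|_{\rm op}^2=\sup_{\|w\|\le1}\mathbb E|\langle w,\psi\rangle|^2,\qquad\|\psi\|_{\rm HS}^2=\mathbb E\|\psi\|^2.$$

Put $A_d=I$ and $\psi_1=\phi_1=u$, and define

$$\psi_{s+1}=A_sD_s(x_s)\psi_s,\qquad\phi_{s+1}=A_sD_s(x_s)K_s\phi_s.$$

We will choose the contractions $K_s$, which do not depend on $x$, so that

$$\|\psi_s-\phi_s\|_{\rm op}\le\varepsilon\qquad\text{for all }s\le d+1.\tag{2.3}$$

This is clear for $s=1$. Assume that it holds for $s$. For each $i\in[n]$, apply Lemma 2.2 to $P_{s,i}\psi_s$ and $P_{s,i}\phi_s$. We obtain a contraction $K_{s,i}$ on the range of $P_{s,i}$ such that

$$\xi_i:=P_{s,i}\psi_s-K_{s,i}P_{s,i}\phi_s\quad\text{satisfies}\quad\|\xi_i\|_{\rm op}\le\varepsilon.$$

The contraction $K_s=\bigoplus_iK_{s,i}$ commutes with every $P_{s,i}$, and

$$\operatorname{rank}K_s\le\varepsilon^{-2}\sum_i\mathbb E\|P_{s,i}\psi_s\|^2\le r.$$

Now, $\psi_{s+1}-\phi_{s+1}=A_s\sum_ix_s(i)\xi_i$. The functions $\xi_i$ depend only on $x_1,\dots,x_{s-1}$, and the coordinates of $x_s$ are orthonormal. Hence, for $\|w\|\le1$,

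$$\mathbb E|\langle w,\psi_{s+1}-\phi_{s+1}\rangle|^2=\sum_i\mathbb E|\langle P_{s,i}A_s^*w,\xi_i\rangle|^2\le\varepsilon^2\sum_i\|P_{s,i}A_s^*w\|^2\le\varepsilon^2.$$

This proves (2.3). The form $T'=\langle v,\phi_{d+1}\rangle$ has width at most $r$ by Lemma 2.3. Since $T=\langle v,\psi_{d+1}\rangle$, Eq. (2.3) gives $\|T-T'\|_2\le\varepsilon$. □

**Remark 2.4.** The proof only uses that the blocks are independent and that the coordinates of each block are orthonormal and bounded by one. It therefore also applies when one coordinate of each block is fixed to $1$, which corresponds to controlled queries. By Markov's inequality, $d\lceil1/(\varepsilon^2\delta)\rceil$ non-adaptive classical queries approximate such an amplitude to within $\varepsilon$ on a $1-\delta$ fraction of the inputs. This saves a factor of $d$ over [ESP26, Corollary 1.5].

### Optimality of the dimension reduction

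For $n\ge2r$, consider

$$T(x)=\frac1{2r}\sum_{i=1}^{2r}x_1(i)\cdots x_d(i)\in\mathcal B_{n,d}.$$

Its monomials involve disjoint sets of $d$ variables. A function of at most $dr$ variables is therefore orthogonal to at least $r$ of them, so its distance to $T$ is at least $1/(2\sqrt r)$. This applies to every form of width at most $r$, and completes the proof of Theorem 1.1. It also shows that the bound on the number of variables has the optimal order.

## 3 Metric entropy of the completely bounded ball

### The upper bound

Discretizing the parameters in (1.2) would prove the upper bound up to a factor of $\log(1/\varepsilon)$. To remove this factor we use Warren's theorem [War68].

**Lemma 3.1** (Warren)**.** *Let $p_1,\dots,p_m$ be real polynomials of degree at most $k$ in $D\le m$ variables. Then $(\operatorname{sign}p_1,\dots,\operatorname{sign}p_m)$ takes at most $(4ekm/D)^D$ values in $\{-1,1\}^m$.*

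We combine it with random sampling, as in Dudley's entropy bound for VC classes [Dud78].

**Lemma 3.2.** *Let $F$ be a polynomial map of degree at most $k$ from $\mathbb R^D$ to a Euclidean space. Suppose that $M$ points of $F(\mathbb R^D)$ lie in a ball of radius $R$ and have pairwise distances at least $R/5$. Then $\log M\le CD\log(2k)$.*

*Proof.* We may assume that the ball is the unit ball and that $t:=(\log M)/D\ge1$. Let $p,q$ be two of the points. The vectors $(p,1)$ and $(q,1)$ have length at most $\sqrt2$ and span a parallelogram of area at least $\|p-q\|\ge1/5$. Their angle is thus at least $1/10$. A standard Gaussian linear functional therefore gives them opposite signs with probability at least $1/(10\pi)>1/32$.

Let $m=\lceil64\log M\rceil$, so that $D\le m\le65tD$. By the union bound, there are $m$ affine functionals that assign distinct vectors in $\{-1,1\}^m$ to the $M$ points. Lemma 3.1, applied to their compositions with $F$, gives

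$$t\le\log(260\,ekt)\le\log(260\,ek)+t/2,$$

and the statement follows. □

**Lemma 3.3.** *Let $\mathcal F$ be a subset of the unit ball of a Euclidean space. Suppose that, for every $\eta\in(0,1)$, there are at most $e^{b/\eta^2}$ polynomial maps, each of degree at most $k$ in at most $a/\eta^4$ real variables, such that every point of $\mathcal F$ is within distance $\eta$ of one of their images. Then, for $\varepsilon\in(0,1)$,*

$$\log N(\mathcal F,\varepsilon)\le C\Big(\frac{a\log(2k)}{\varepsilon^4}+\frac b{\varepsilon^2}\Big).$$

*Proof.* Take $\eta=\varepsilon/2$ and fix a ball of radius $2\varepsilon$. The $\eta$-approximations of the points of $\mathcal F$ in this ball lie in the concentric ball of radius $5\eta$. Intersect each image with the larger ball and choose a maximal $\eta$-separated subset. The balls of radius $\varepsilon$ around all the chosen points cover the part of $\mathcal F$ in the fixed ball. By Lemma 3.2,

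$$\log N(\mathcal F,\varepsilon)\le\log N(\mathcal F,2\varepsilon)+\frac{Ca\log(2k)}{\varepsilon^4}+\frac{4b}{\varepsilon^2}.$$

We iterate until the radius is at least one and sum the geometric series. □

*Proof of the upper bound in Theorem 1.2.* Given $\eta$, apply Theorem 1.1 with $r=\lceil\eta^{-2}\rceil\le2\eta^{-2}$. There are $n^{dr}$ choices of $\pi_1,\dots,\pi_d$. For each of them, the form (1.2) is a polynomial of degree $d+1$ in the entries of $u,v,A_1,\dots,A_{d-1}$, which amount to at most $4dr^2$ real variables. So Lemma 3.3 applies with $a=16d$, $b=2d\log n$ and $k=d+1$. □

### Optimality of the entropy bound

The lower bound in Theorem 1.2 follows from the next statement, which we will use again in Sections 4 and 5.

**Proposition 3.4.** *Let $d\ge2$, $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$. There is a set $\mathcal P\subseteq\mathcal B_{n,d}$ of real forms with $\log|\mathcal P|\ge c\,h(n,d,\varepsilon)$, whose elements have $L_2$ norm at most $C\varepsilon$ and pairwise distances at least $3\varepsilon$. They have representations (1.2) with orthogonal $A_s$, injective $\pi_s$ and real unit vectors $u,v$.*

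We use two elementary facts. The first is the *greedy bound*. Suppose that a random member of a family is at distance less than $\rho$ from any fixed member with probability at most $p$. Then a maximal $\rho$-separated subfamily has at least $1/p$ members. The second fact is that a uniformly random string in $[q]^L$ agrees with a fixed string in at least half of the positions with probability at most

$$2^Lq^{-L/2}=(4/q)^{L/2}.\tag{3.1}$$

We also need a standard small-ball estimate, whose proof we include.

**Lemma 3.5.** *Let $r$ be a multiple of $4$, let $V\in O(r)$ and let $U\in O(r)$ be Haar distributed. Then, for $0<\eta<1/4$,*

$$\Pr\big[\|U-V\|_{\rm HS}\le\eta\sqrt r\big]\le(4\eta)^{r^2/8}.$$

*Proof.* On this event, at least $r/4$ of the first $r/2$ columns of $U$ are within distance $2\eta$ of the corresponding columns of $V$. Given the preceding columns, each of the first $r/2$ columns is uniform on a unit sphere $S^p$ with $p\ge r/2$. A ball of radius $2\eta$ contains at most a fraction $(2\eta)^p$ of this sphere, because surface area is monotone under inclusion of convex bodies. A union bound over the sets of $r/4$ columns gives $2^{r/2}(2\eta)^{r^2/8}\le(4\eta)^{r^2/8}$. □

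*Proof of Proposition 3.4.* Let $\gamma=10^{-4}$ and let $r$ be the largest power of two with $r\le\gamma/(5\varepsilon^2)$. As $\varepsilon_0$ is small, $r\ge4$. Let $H\in O(r)$ be the normalized Hadamard matrix, and take $u=v=w:=r^{-1/2}(1,\dots,1)$. We construct two families of forms, all with $\|T\|_2^2=1/r$.

**First family: varying the matrices.** Let $\pi_s(j)=j$ and $k=\lfloor d/2\rfloor$. For $U\in O(r)^k$, define $T_U$ by taking $A_{2j-1}=U_j$, and $A_s=H$ for even $s$. If $\circ$ denotes the entrywise product, then $H\circ H=ww^{\mathsf T}$. Hence,

$$\langle T_U,T_{U'}\rangle=\frac1r\,w^{\mathsf T}(A_{d-1}\circ A'_{d-1})\cdots(A_1\circ A_1')\,w=\frac1r\prod_{j=1}^k\tau_j,\qquad\tau_j=\frac{\operatorname{Tr}[U_j^{\mathsf T}U_j']}r.$$

Suppose that $\|T_U-T_{U'}\|_2^2<2\gamma/r$. Then $\prod_j|\tau_j|>1-\gamma$, so $\sum_j(1-|\tau_j|)\le2\gamma$. At least $k/2$ indices therefore satisfy $1-|\tau_j|\le4\gamma/k$. For these indices,

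$$\min_\pm\|U_j\pm U_j'\|_{\rm HS}\le\eta\sqrt r,\qquad\text{where }\eta^2=8\gamma/k.$$

Fix $U'$ and let $U$ be Haar distributed. By Lemma 3.5 and a union bound over the indices and signs, this event has probability at most

$$3^k(4\eta)^{kr^2/16}\le\Big(\frac{1152\gamma}k\Big)^{kr^2/32}\le(3k)^{-kr^2/32}\le d^{-dr^2/96}.$$

Since $2\gamma/r\ge9\varepsilon^2$, the greedy bound gives a $3\varepsilon$-separated family $\mathcal P_1$ with

$$\log|\mathcal P_1|\ge\frac{dr^2\log d}{96}.$$

**Second family: varying the variables.** Let $A_s=H$ for all $s$. Fix $r$ disjoint subsets of $[n]$ of size $q=\lfloor n/r\rfloor$, and require $\pi_s(j)$ to lie in the $j$-th of them. The resulting form $T_\pi$ has $r^d$ nonzero coefficients, all of modulus $r^{-(d+1)/2}$. If $\alpha_s$ is the fraction of positions where $\pi_s$ and $\pi_s'$ agree, then

$$\langle T_\pi,T_{\pi'}\rangle=\frac1r\prod_{s=1}^d\alpha_s.$$

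Thus $\|T_\pi-T_{\pi'}\|_2^2<1/r$ forces $\alpha_s>1/2$ for every $s$. By Eq. (3.1) and the greedy bound, there is a $3\varepsilon$-separated family $\mathcal P_2$ with

$$\log|\mathcal P_2|\ge\frac{dr}2\log\frac n{8r}\ge\frac{dr}2\log n-dr^2.$$

Since $dr^2\le C\log|\mathcal P_1|$ and $r\ge c\varepsilon^{-2}$, the larger of the two families has the required size. □

**Remark 3.6.** For comparison, we recall the standard lower bound for the infinity norm. By Hoeffding's inequality and a union bound, at least half of the sign tensors on $[m]^d$ have infinity norm at most $C\sqrt d\,m^{(d+1)/2}$ on the cube. For large $m$, the greedy bound selects $e^{cm^d}$ of them that differ pairwise in at least a quarter of their entries. After normalization, their distances are at least $c/\sqrt{dm}$. Hence, for fixed $d$ and small $\varepsilon$, the bounded $d$-linear forms have entropy $\Omega_d(\varepsilon^{-2d})$, already when $n=\lceil\varepsilon^{-2}\rceil$.

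## 4 Metric entropy of general query algorithms

In this section we prove the entropy estimates of Theorem 1.4. A possibly controlled query to $x$ has the form $O_x=P_0+\sum_{i\in[n]}x_iP_i$, where the $P_i$ are orthogonal projections that sum to the identity. With $t=2d$, every $f\in\mathcal Q_{n,d}$ can be written as

$$f(x)=\langle v,\;O_xA_{t-1}O_x\cdots A_1O_xu\rangle\tag{4.1}$$

for some contractions $A_s$ and unit vectors $u,v$.

The difficulty is that different queries may cancel, because $x_i^2=1$. We remove these cancellations by representing the multilinear extension of $f$ on all of $\mathbb C^n$. For $z\in\mathbb C^n$ and $S\subseteq[n]$, we write $z^S=\prod_{i\in S}z_i$ and

$$\zeta(z)=(1,z_1,\dots,z_n,z_1^2,\dots,z_n^2).$$

**Lemma 4.1.** *For every $f\in\mathcal Q_{n,d}$ there is a complex form $T\in\mathcal B_{2n+1,t}$ such that*

$$\sum_{S\subseteq[n]}\widehat f(S)z^S=3^t\,T(\zeta(z),\dots,\zeta(z))\qquad\text{for all }z\in\mathbb C^n.$$

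*Proof.* For $\lambda\in\mathbb C$, let

$$M(\lambda)=\begin{pmatrix}\lambda&1-\lambda^2\\1&-\lambda\end{pmatrix}=M^{(0)}+\lambda M^{(1)}+\lambda^2M^{(2)}.$$

Then $M(\lambda)^2=I$, and the three coefficients $M^{(k)}$ are contractions. We use the subscript $i$ for the action on the $i$-th factor of $(\mathbb C^2)^{\otimes n}$. Define

$$\widetilde O(z)=P_0\otimes I+\sum_{i\in[n]}P_i\otimes M_i(z_i).$$

Modulo the relations $x_i^2=1$, the right-hand side of (4.1) equals the Fourier expansion of $f$. This identity survives when we substitute the commuting involutions $M_i(z_i)$ for the $x_i$. Taking the top-left entry, we obtain

$$\sum_S\widehat f(S)z^S=\big\langle v\otimes e,\;\widetilde O(z)(A_{t-1}\otimes I)\cdots(A_1\otimes I)\widetilde O(z)\,(u\otimes e)\big\rangle,\tag{4.2}$$

where $e$ is the first standard basis vector of $(\mathbb C^2)^{\otimes n}$.

For $k=0,1,2$, put

$$B_k=\delta_{k,0}\,P_0\otimes I+\sum_{i\in[n]}P_i\otimes M_i^{(k)},\qquad D^{(k)}=\Big(P_0+\sum_{i\in[n]}z_i^kP_i\Big)\otimes I.$$

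The $B_k$ are contractions, and

$$\widetilde O(z)=\sum_{k=0}^2D^{(k)}B_k=3\,R\,\big(D^{(0)}\oplus D^{(1)}\oplus D^{(2)}\big)\,L.$$

Here $R$ is the block row $3^{-1/2}(I,I,I)$ and $L$ is the block column with entries $3^{-1/2}B_k$, so both are contractions. In a suitable basis, the middle factor is diagonal and its entries are coordinates of $\zeta(z)$. Substituting into (4.2) gives $3^t$ times a representation (1.2). □

At $z=0$, the operator $\widetilde O(z)$ is the purified phase oracle, as in Zhandry's recording technique [Zha19].

Given a $t$-linear form $T$ on $\mathbb C^{2n+1}$, let $\Lambda T$ be the function on $\{-1,1\}^n$ whose Fourier coefficient at $S$ is the coefficient of $z^S$ in $T(\zeta(z),\dots,\zeta(z))$. The map $\Lambda$ is linear, and Lemma 4.1 implies that $f=3^t\Lambda T$. Since we can now afford a loss that is exponential in $t$, ordinary spectral truncation is enough.

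**Lemma 4.2.** *For every $T\in\mathcal B_{2n+1,t}$ and $r\in\mathbb N$, there is a form $T'$ of width at most $r$ such that $\|\Lambda T-\Lambda T'\|_2\le t\sqrt{3^t/r}$.*

*Proof.* Take a representation (1.2) of $T$. Let $z,z',z''$ be independent and uniform on the torus $\{z\in\mathbb C^n:|z_i|=1\}$. Define

$$\phi_1=u,\qquad\phi_{s+1}(z)=A_sD_s(\zeta(z))Q_s\phi_s(z).$$

Here $Q_s=\sum_iQ_{s,i}$, and $Q_{s,i}$ is the spectral projection of $\mathbb E[P_{s,i}\phi_s\phi_s^*P_{s,i}]$ for the eigenvalues that are at least $1/r$. The traces of these matrices add up to at most one, so $\operatorname{rank}Q_s\le r$. Let $T'$ be the form given by Lemma 2.3 with $K_s=Q_s$.

Consider the row vectors $\beta_t=v^*$ and $\beta_s(z)=\beta_{s+1}(z)D_{s+1}(\zeta(z))A_s$, and the polynomials

$$G_s(z,z',z'')=\beta_s(z'')\,D_s(\zeta(z'))\,(I-Q_s)\,\phi_s(z).$$

By telescoping, $(T-T')(\zeta(z),\dots,\zeta(z))=\sum_{s=1}^tG_s(z,z,z)$. Since the coordinates of $\zeta(z')$ are orthonormal,

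$$\mathbb E|G_s|^2=\sum_i\mathbb E\big|\beta_s(z'')(P_{s,i}-Q_{s,i})\phi_s(z)\big|^2\le\frac1r\sum_i\mathbb E\|\beta_s(z'')P_{s,i}\|^2\le\frac1r.$$

So the squared moduli of the coefficients of $G_s$ sum to at most $1/r$.

The coefficient of $z^S$ in $G_s(z,z,z)$ vanishes if $|S|>t$. Otherwise it is the sum of $3^{|S|}$ coefficients of $G_s$, one for each way of distributing $S$ among $z,z',z''$. Different sets $S$ use different coefficients. By the Cauchy-Schwarz inequality, the multilinear coefficients of $G_s(z,z,z)$ have $\ell_2$ norm at most $\sqrt{3^t/r}$. Summing over $s$ concludes the proof. □

*Proof of the entropy estimates in Theorem 1.4.* By Lemmas 4.1 and 4.2, every $f\in\mathcal Q_{n,d}$ is within distance $\eta$ of some $3^t\Lambda T'$, where $T'$ has width at most $r=\lceil t^227^t\eta^{-2}\rceil$. These functions lie in the images of $(2n+1)^{tr}$ polynomial maps of degree $t+1$ in at most $4tr^2$ real variables. Lemma 3.3 gives the upper bound, for all $n$ and all $\varepsilon\in(0,1)$.

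For the lower bound, split the input into an address $a\in\{-1,1\}^{d-1}$ and two blocks $x_1,x_2$ of size

$$n'=\lfloor(n-d+1)/2\rfloor\ge n/4\ge\varepsilon^{-2}.$$

Let $\mathcal P\subseteq\mathcal B_{n',2}$ be given by Proposition 3.4. As in [AA15], each $T\in\mathcal P$ is the expected output of a one-query algorithm. Indeed, one query prepares

$$\frac1{\sqrt2}\big(|0\rangle\otimes D_1(x_1)u+|1\rangle\otimes D_2(x_2)v\big).$$

We then apply $A_1$ controlled on $|0\rangle$ and measure the first qubit in the Hadamard basis.

By first reading the address, we see that $f(a,x_1,x_2)=T_a(x_1,x_2)$ belongs to $\mathcal Q_{n,d}$ for every tuple $(T_a)_a$ of elements of $\mathcal P$. By Eq. (3.1) and the greedy bound, there are $(|\mathcal P|/4)^{2^{d-2}}$ tuples that differ pairwise in at least half of their positions. The corresponding functions are at distance at least $3\varepsilon/\sqrt2>2\varepsilon$, and the lower bound follows. □

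## 5 Learning quantum query algorithms

We now turn the previous estimates into bounds on the number of samples.

### Learning from a net

*Proof of Theorem 1.3(1).* By Theorem 1.2, there is an $\varepsilon/4$-net $\mathcal N\subseteq\mathcal B_{n,d}$ with $\log|\mathcal N|\le C\,h(n,d,\varepsilon)$. The learner takes $m$ samples and outputs an element $g'\in\mathcal N$ with the least empirical squared error.

For $g\in\mathcal N$ and a sample $(x,y)$, put $X_g=|g(x)-y|^2-|T(x)-y|^2$. Since $\mathbb E[y\mid x]=T(x)$, we have

$$\mu_g:=\mathbb EX_g=\|g-T\|_2^2.$$

Also, $|X_g|\le4$ and $|X_g|\le4|g(x)-T(x)|$, so $\mathbb EX_g^2\le16\mu_g$. By Bernstein's inequality, the empirical mean of $X_g$ is within $\mu_g/2+\varepsilon^2/8$ of $\mu_g$, except with probability $2e^{-cm\varepsilon^2}$.

For $m\ge C\varepsilon^{-2}\log(2|\mathcal N|/\delta)$, this holds for all $g\in\mathcal N$ with probability at least $1-\delta$. Comparing $g'$ with the element of $\mathcal N$ closest to $T$, we get

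$$\frac{\mu_{g'}}2\le\frac32\cdot\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}4,$$

and hence $\|g'-T\|_2<\varepsilon$. □

*Proof of the learning statement in Theorem 1.4.* Bonami's lemma states that $\|g\|_4^4\le9^t\|g\|_2^4$ for every real function $g$ of degree at most $t$ on the cube [O'D14, Chapter 9]. By the Paley-Zygmund inequality, if $f,g\in\mathcal Q_{n,d}$ and $\|f-g\|_2>\varepsilon$, then

$$\Pr\big[|f-g|>\varepsilon/2\big]\ge p:=\tfrac12\,9^{-2d}.$$

If instead $\|f-g\|_2\le\eta:=\varepsilon\sqrt p/4$, this probability is at most $p/4$, by Markov's inequality.

By Section 4, there is an $\eta$-net $\mathcal N\subseteq\mathcal Q_{n,d}$ with $\log|\mathcal N|\le C^d(\varepsilon^{-4}+\varepsilon^{-2}\log n)$. Take $Cp^{-1}\log(2|\mathcal N|/\delta)$ samples, and output an element of $\mathcal N$ that differs from $f$ by more than $\varepsilon/2$ on the smallest fraction of them. By Chernoff's bound, with probability at least $1-\delta$, this fraction is below $p/2$ for the element closest to $f$ and above $p/2$ for every element at distance more than $\varepsilon$. □

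### Optimality of the number of samples

We use Fano's inequality in the following form. Let $\mathcal P$ be a family with pairwise distances greater than $2\varepsilon$. Suppose that, for some fixed distribution $\nu$ and every target in $\mathcal P$, a sample satisfies

$$\mathbb E_x\operatorname{KL}\big(\operatorname{law}(y\mid x)\,\|\,\nu\big)\le\kappa.$$

If a learner achieves error $\varepsilon$ with confidence $2/3$ from $m$ samples, then

$$m\kappa\ge\tfrac23\log|\mathcal P|-\log2.\tag{5.1}$$

*Proof of Theorem 1.3(2).* Take $\mathcal P$ from Proposition 3.4 and let $\nu$ be uniform on $\{-1,1\}$. The relative entropy at $x$ is at most the $\chi^2$-divergence, which equals $T(x)^2$. So we may take $\kappa=C\varepsilon^2$, and Eq. (5.1) gives $m\ge c\,\varepsilon^{-2}h(n,d,\varepsilon)$. □

For exact samples, we construct amplitudes that vanish on almost all inputs.

*Proof of Theorem 1.3(3).* Let $r=2^\ell$ be the largest power of two with $r\le1/(5\varepsilon^2)$. Then $\ell\le d/3$. We identify $[r]$ with $\{0,1\}^\ell$. Let $G$ be the Hadamard gate on the first bit and let $S$ be the cyclic shift of the bits. Choose the maps $\pi_s$ as in the second family in the proof of Proposition 3.4, where now $q=\lfloor n/r\rfloor\ge4\sqrt n$. Define

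$$W_s=S\,G\,D_s(x_s)\,G,\qquad T_\pi(x)=\langle e_0,W_d\cdots W_1e_0\rangle.$$

These forms have width at most $r$.

On each pair of strings that differ only in the first bit, $GD_s(x_s)G$ acts up to sign as the identity or as the swap, each with probability $1/2$. Hence a product of at least $\ell$ consecutive matrices $W_s$ maps a basis vector to a uniformly random basis vector, up to sign. The same holds for the transpose of such a product. It follows that $T_\pi$ takes values in $\{-1,0,1\}$ and that

$$\|T_\pi\|_2^2=\Pr[T_\pi\ne0]=1/r.$$

With $\nu(0)=1-1/r$ and $\nu(\pm1)=1/(2r)$, we may therefore take $\kappa=\log(2er)/r$.

It remains to find a large separated family. Write

$$T_\pi(x)=\sum_{\mathbf j\in[r]^d}a_{\mathbf j}\prod_{s=1}^dx_s(\pi_s(j_s)),$$

where the $a_{\mathbf j}$ do not depend on $\pi$. Fix $s$ with $\ell<s\le d-\ell$. Up to sign, $\xi=W_{s-1}\cdots W_1e_0$ and $\xi'=(W_d\cdots W_{s+1}S)^{\mathsf T}e_0$ are independent uniformly random basis vectors. Thus, for every $j\in[r]$,

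$$\sum_{\mathbf j:\,j_s=j}a_{\mathbf j}^2=\mathbb E\langle\xi',Ge_j\rangle^2\cdot\mathbb E\langle Ge_j,\xi\rangle^2=\frac1{r^2}.$$

Now $\langle T_\pi,T_{\pi'}\rangle$ is the sum of $a_{\mathbf j}^2$ over those $\mathbf j$ with $\pi_k(j_k)=\pi'_k(j_k)$ for all $k$. It is therefore at most $\alpha_s/r$, where $\alpha_s$ is the fraction of positions on which $\pi_s$ and $\pi'_s$ agree.

Consequently, $\|T_\pi-T_{\pi'}\|_2^2<1/r$ forces $\alpha_s>1/2$ for each of the $d-2\ell\ge d/3$ admissible values of $s$. By Eq. (3.1) and the greedy bound, there are at least $(q/4)^{dr/6}\ge n^{dr/12}$ forms at pairwise distances at least $r^{-1/2}>2\varepsilon$. Eq. (5.1) now gives

$$m\ge\frac{c\,d\,r^2\log n}{\log(2er)},$$

which is the desired bound. □
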